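\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}

\title{An Exact Jacobian SDP Relaxation of Linear Order\\ for Every Polynomial Optimization Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f_{min}$ be the infimum of a polynomial $f$ on a set $S\subseteq\re^n$ defined by polynomial equations and inequalities, all degrees being less than an even number $d$. Nie proved that his Jacobian SDP relaxation is exact at some finite order if $S$ is nonsingular and $f_{min}$ is attained. We remove both hypotheses and bound the order. The data are deformed by a parameter $t$, which stays in the relaxation as a variable, together with $1/t$. This gives a single SDP of order $(2n+1)d$ in $x$ whose value is $f_{min}$ for every problem. For a generic direction of deformation, its blocks have size $O(d)^{2n+2}$. If a ball containing a minimizer is given, order $60nd$ in $t$ suffices, so the total degree is linear in $nd$, however singular $S$ is. This is optimal for the construction up to a constant factor. We also show that the undeformed Jacobian relaxation is exact at a linear order for generic data, and needs an exponential order in the worst case.
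\end{abstract}

\section{Introduction}

Let $f,h_i,g_j$ be real polynomials in $x=(x_1,\ldots,x_n)$. This paper concerns the problem
\begin{equation}\label{pop}
\begin{array}{rl}
\inf & f(x)\\
\mbox{s.t.} & h_i(x)=0\ \ (1\le i\le m_1),\qquad g_j(x)\ge0\ \ (1\le j\le m_2).
\end{array}
\end{equation}
We write $S$ for the feasible set and $f_{min}\in[-\infty,+\infty]$ for the infimum, attained or not.

Lasserre's hierarchy \cite{Las} bounds $f_{min}$ from below by semidefinite programs (SDPs) built from moments and sums of squares (SOS). In general none of its levels is exact. Following \cite{NDS,DNP}, Nie \cite{Nie} added equations made from minors of the Jacobian of $f,h_i,g_j$. His main theorem \cite[Theorem~2.3]{Nie} says that the resulting moment and SOS relaxations have value $f_{min}$ from some order $N^*$ on, provided that the constraints are nonsingular and $f_{min}$ is attained. His paper ends with three questions: how to treat singular sets, how to treat an unattained infimum under constraints, and how large $N^*$ is.

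On the first question, Guo, Wang and Zhou \cite{GWZ} allowed finitely many singular points. Abril Bucero and Mourrain \cite{AM} required only that some minimizer be a KKT point, and Mai \cite{Mai1} that $f$ take finitely many values on the singular locus. Mai and Magron \cite{MM} allowed arbitrary singularities, by recursively computing irreducible components and singular loci. These results assume that a minimizer exists. The order bounds in \cite{Mai2,MM} inherit a tower of five exponentials from \cite{LPR}.

On the second question, gradient tentacles \cite{Swg} and homogenization \cite{HNY} give convergent hierarchies under additional hypotheses. For unconstrained problems, Hanzon and Jibetean \cite{HJ} added a small multiple of $\sum_i x_i^d$ to $f$, and Jibetean and Laurent \cite{JL} solved each perturbed problem by an SDP. There $f_{min}$ is a limit of SDP values. Bender, Kozhasov, Tsigaridas and Zhu \cite{BKTZ} used explicit numerical perturbations to certify global nonnegativity of integer polynomials.

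On the third question, Hua and Qu \cite{HQ} proved a linear order bound for $n$ equations without zeros at infinity. It covers the gradient relaxation of a generic unconstrained problem; see also \cite{BKM} for finite varieties. For Lasserre's original hierarchy, Huang \cite{Hua} recently bounded the exact order under second order optimality conditions, in terms of condition numbers of the problem.

\bigskip\noindent{\bf Contributions}\,
We answer the three questions with one construction. It applies the Jacobian equations to a deformation of \eqref{pop}, and treats the deformation parameter $t$ as an invertible variable. Its entries are explicit polynomials in the input coefficients, so no elimination or decomposition is needed. Let $d$ be an even integer exceeding all degrees.
\begin{itemize}
\item For every problem \eqref{pop}, a single SDP of order $(2n+1)d$ in $x$ has value $f_{min}$. The set $S$ may be singular, unbounded or empty, and the infimum may be unattained or infinite. For a generic direction of deformation, the blocks have size at most $7n(10d)^{2n+2}$ (Theorem~\ref{thm:all}).
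\item If a ball containing a minimizer is given, order $60nd$ in $t$ suffices for a generic direction (Theorem~\ref{thm:ball}). The problem is otherwise arbitrary, and the total degree $O(nd)$ is optimal for the construction (Example~\ref{ex:lin}).
\item Nie's own relaxation has $N^*\le(n+m_1+m_2+1)d$ for generic data (Theorem~\ref{thm:gen}). Under his hypotheses alone, $N^*$ can exceed $(d-1)^{n-2}/2$, which means blocks of size $d^{\Omega(n^2)}$ (Example~\ref{ex:exp}).
\end{itemize}

Several tools are borrowed. Infinitesimal deformations are standard in real algebraic geometry \cite{BPR}; ours combines those of \cite{HJ} and of Jeronimo, Perrucci and Tsigaridas \cite{JPT}. Sums of squares on finite varieties go back to \cite{Par,Lau}, and the binomial series for nilpotents is taken from \cite{NDS,Nie}. Spaenlehauer \cite{Spa} applied the Eagon--Northcott complex to critical points. Our key step is Lemma~\ref{lm:int}: although there are exponentially many deformed critical points, they have interpolation polynomials whose degree and pole order are both $O(nd)$. Its proof combines Bezoutian interpolation (see \cite{CP}) with differentiation along generic parameters, a device familiar from \cite{EKL}.

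Section~\ref{sec:con} defines the relaxation and states the main theorems, and Section~\ref{sec:pf} proves them. Section~\ref{sec:var} treats the undeformed relaxation. Section~\ref{sec:ex} gives lower bounds, and Section~\ref{sec:dis} discusses limitations. An appendix supplies the commutative algebra.

\bigskip\noindent{\bf Notations}\,
We put $[n]=\{1,\ldots,n\}$ and $g_J=(g_j)_{j\in J}$. Gradients and degrees refer to $x$ unless stated otherwise. The leading form of a polynomial is its homogeneous part of highest degree. ``For small $t$'' means for all real $t\ne0$ sufficiently close to $0$. For $k\le n$, the symbol $\Phi(p;q_1,\ldots,q_k)$ denotes the list of $q_1,\ldots,q_k$ and all $(k+1)$-minors of $[\nabla p\ \nabla q_1\,\cdots\,\nabla q_k]$. There are no such minors when $k=n$.

\section{Construction of the deformed Jacobian SDP relaxation}\label{sec:con}

In this section and the next, each equation is replaced by two inequalities. Thus $S=\{g_1\ge0,\ldots,g_m\ge0\}$ with $m=2m_1+m_2$. Fix an even $d\ge2$ larger than the degrees of $f$ and all $g_j$.

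\subsection{The deformation}

We use the forms
\[
G_j(x)=\sum_{i=1}^n i^{\,j}x_i^d,\qquad j=0,1,\ldots,m+1 .
\]
Choose an even exponent $K\ge2$, a \emph{direction} $(a,b)\in\re^n\times\re_{\ge0}^{m+1}$, and a \emph{radius} $R$, which is either a positive number or the function $1/t$. With $\eps=t^K$, define
\begin{equation}\label{deform}
\begin{gathered}
\hat f=f+\eps\,(G_{m+1}+a^Tx),\qquad \hat g_0=R^d-G_0+\eps b_0,\\
\hat g_j=g_j+\eps\,(G_j+b_j)\quad(j\in[m]).
\end{gathered}
\end{equation}
For real $t\ne0$ the set $S_t=\{x\in\re^n:\hat g_0\ge0,\ldots,\hat g_m\ge0\}$ is compact. Put
\[
f_R=\inf\{f(x):x\in S,\ G_0(x)\le R^d\}
\]
if $R$ is a number, and $f_R=f_{min}$ if $R=1/t$. The Jacobian equations of the deformed problem are
\[
\Phi_J=\Phi(\hat f;\hat g_J),\qquad J\in\cJ:=\{J\subseteq\{0,\ldots,m\}:|J|\le n\}.
\]

\subsection{The relaxation and its exactness}

For integers $N\ge d/2$ and $M\ge1$, let $V^{(N,M)}$ be the real span of the Laurent monomials $t^kx^\alpha$ with $|\alpha|\le2N$ and $|k|\le2M$. Let $Q^{(N,M)}$ be the cone of sums of terms
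\[
s^2p\in V^{(N,M)},\qquad s\in\re[t,t^{-1},x],\quad p\in\{1,\ 1-t^2,\ \hat g_0,\ldots,\hat g_m\}.
\]
No cross products of constraints occur. Let $I_J^{(N,M)}$ be the span of the products $t^kx^\alpha\phi$, with $\phi\in\Phi_J$, that lie in $V^{(N,M)}$.

For a penalty parameter $c\in\re$, the moment relaxation is
\begin{equation}\label{mom}
\begin{array}{rl}
f^{(1)}(c):=\inf & \sum_{J\in\cJ}L_J(f+ct^2)\\[2pt]
\mbox{s.t.} & L_J\ge0\mbox{ on }Q^{(N,M)},\quad L_J=0\mbox{ on }I_J^{(N,M)}\quad(J\in\cJ),\\[2pt]
& \sum_{J\in\cJ}L_J(1)=1,
\end{array}
\end{equation}
where the $L_J$ are linear functionals on $V^{(N,M)}$. Its dual is the SOS relaxation
\begin{equation}\label{sos}
\begin{array}{rl}
f^{(2)}(c):=\sup & \gamma\\
\mbox{s.t.} & f+ct^2-\gamma\in Q^{(N,M)}+I_J^{(N,M)}\quad(J\in\cJ).
\end{array}
\end{equation}
The constraints of \eqref{sos} are linear in $c$. Hence $c$ can be made a decision variable, and
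\[
f^{sos}:=\sup_{c\in\re}f^{(2)}(c)
\]
is the value of a single SDP. We call $N$ the order in $x$ and $M$ the order in $t$.

A statement holds for a \emph{generic direction} if, for each problem and radius, it holds for all $(a,b)$ outside some proper algebraic subset. A direction drawn from a density therefore works with probability one. The problem itself is never assumed to be generic in this section.

\begin{theorem}\label{thm:all}
Let \eqref{pop} be arbitrary. Take $R=1/t$, $K=(10d)^{n+1}$ and $N\ge(2n+1)d$. For every direction there is an $M^*$ such that the following hold for all $M\ge M^*$.
\begin{itemize}
\item[(a)] $f^{sos}=f_{min}$, including the cases $f_{min}=\pm\infty$.
\item[(b)] If $f_{min}$ is finite, then for all large $c$ we have $f^{(1)}(c)=f^{(2)}(c)=f_{min}$, and the supremum in \eqref{sos} is attained.
\end{itemize}
For a generic direction one can take $M^*=30ndK$.
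\end{theorem}

\begin{cor}
In the setting of Theorem~\ref{thm:all}, $f\ge0$ on $S$ if and only if there is a $c$ with $f+ct^2\in Q^{(N,M)}+I_J^{(N,M)}$ for all $J\in\cJ$.
\end{cor}

With a fixed radius the large exponent is not needed for the SOS value, and all degrees become linear. Note that $f_R=f_{min}$ as soon as the ball $\{G_0\le R^d\}$ contains a minimizer.

\begin{theorem}\label{thm:ball}
Let \eqref{pop} be arbitrary and let $R>0$ be a number. Take $K=2$, $N\ge(2n+1)d$, $M\ge60nd$ and a generic direction.
\begin{itemize}
\item[(a)] $f^{sos}=f_R$, and both $f^{(1)}(c)$ and $f^{(2)}(c)$ tend to $f_R$ as $c\to\infty$.
\item[(b)] Suppose that the ball contains a minimizer of \eqref{pop}, and that at each point of $S$ the gradients of the equations and active inequalities in \eqref{pop} are linearly independent. Then for all large $c$ we have $f^{(1)}(c)=f^{(2)}(c)=f_{min}$, and the supremum in \eqref{sos} is attained.
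\end{itemize}
\end{theorem}

The independence condition in (b) follows from \cite[Assumption~2.2]{Nie}.

The SDP has $m+3$ semidefinite blocks for each $J$, and $|\cJ|\le\min\{2^{m+1},(m+2)^n\}$. Since
\begin{equation}\label{binom}
\binom{n+3nd}{n}\le(10d)^n,
\end{equation}
each block has size at most $(2M+1)(10d)^n$ when $N=(2n+1)d$. With the explicit values of $M$ above, this is at most $7n(10d)^{2n+2}$ in Theorem~\ref{thm:all} and at most $13n(10d)^{n+1}$ in Theorem~\ref{thm:ball}.

\section{Proof of exactness}\label{sec:pf}

We first check that the relaxation gives lower bounds. We then build a certificate whose coefficients are Laurent series in $t$, and truncate it.

\begin{lem}\label{lm:low}
For all choices of the parameters,
\[
f^{(2)}(c)\le f^{(1)}(c)\le\liminf_{t\to0}\ \min_{S_t}\hat f\le f_R .
\]
\end{lem}
\begin{proof}
The first inequality is weak duality. Let $0<|t|\le1$ with $S_t\neq\emptyset$, and let $x_t$ minimize $\hat f$ on $S_t$. If at least $n$ constraints are active at $x_t$, let $J$ consist of $n$ of them. Otherwise let $J$ be the active set; then $\nabla\hat f$ and the $\nabla\hat g_j$, $j\in J$, are dependent at $x_t$ by the Fritz John condition. In both cases $\Phi_J$ vanishes at $(t,x_t)$. Taking $L_J$ to be evaluation at this point, and the other functionals to be zero, gives $f^{(1)}(c)\le f(x_t)+ct^2$. Since $G_{m+1}+a^Tx$ is bounded below, $f(x_t)\le\hat f(x_t)+O(\eps)$. This proves the second inequality. Every point admitted in the definition of $f_R$ lies in $S_t$ for small $t$, which proves the third.
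\end{proof}

\begin{lem}\label{lm:ref}
If $|J|\le n$ and $j_0\notin J$, then $\Phi(G_{j_0};G_J)$ has no common zero in $\cpx^n\setminus\{0\}$.
\end{lem}
\begin{proof}
Every square submatrix of $(i^{\,j})$ is nonsingular, by Descartes' rule of signs. Let a common zero $x$ have $s\ge1$ nonzero coordinates. The Jacobian of $(G_{j_0},G_J)$ at $x$ has rank $\min(s,|J|+1)$, so $s\le|J|$. Then $G_J(x)=0$ is a homogeneous linear system of rank $s$ in the $s$ nonzero numbers $x_i^d$, which is impossible.
\end{proof}

Let $\F=\re((t))$. Its algebraic closure $\Fb$ is the field of complex Puiseux series. We normalize the valuation $v$ of $\Fb$ by
\[
v(\eps)=1,\qquad\mbox{so that}\quad v(t)=1/K .
\]
It is invariant under $\mathrm{Aut}(\Fb/\F)$. For a polynomial or vector, $v$ is the least valuation of a coefficient or entry. Fix $J\in\cJ$. Let $\mathfrak a_J\subseteq\F[x]$ be the ideal generated by $\Phi_J$, let $Z_J\subseteq\Fb^{\,n}$ be its zero set, and put
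\[
\rho=2n(d-1).
\]

\begin{lem}\label{lm:div}
\begin{itemize}
\item[(i)] Every polynomial is congruent modulo $\mathfrak a_J$ to one of degree at most $\rho$. In particular, $Z_J$ is finite.
\item[(ii)] $v(\xi)\ge-1$ for all $\xi\in Z_J$.
\item[(iii)] If $u\in\mathfrak a_J$ has degree at most $e$, then $u=\sum_{\phi\in\Phi_J}q_\phi\phi$ with $\deg(q_\phi\phi)\le e$ and $v(q_\phi)\ge v(u)-e$.
\end{itemize}
\end{lem}
\begin{proof}
Put $y=\eps x$ and
\[
\check f=\eps^{d-1}\hat f(y/\eps),\qquad \check g_0=-\eps^d\hat g_0(y/\eps),\qquad \check g_j=\eps^{d-1}\hat g_j(y/\eps)\quad(j\in[m]).
\]
These lie in $\re[t][y]$ and have leading forms $G_{m+1},G_0,G_j$, because the original data have degree less than $d$. The members $\check\phi$ of $\Phi(\check f;\check g_J)$ satisfy $\check\phi(\eps x)=\pm\eps^k\phi(x)$ with $k\ge0$. Their leading forms are the real forms in $\Phi(G_{m+1};G_J)$. So (i) follows from Lemmas~\ref{lm:ref} and~\ref{lm:EN}.

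If $v(\eps\xi)<0$, the coefficient vector of the lowest power of $t$ in $\eps\xi$ is a nonzero common zero of these leading forms. This contradicts Lemma~\ref{lm:ref} and proves (ii).

For (iii), let $\check u=u(y/\eps)$, so $v(\check u)\ge v(u)-e$. By Lemma~\ref{lm:EN}(ii), the leading form of $\check u$ is a linear combination of monomial multiples of the leading forms of the $\check\phi$. This is a linear system with a real matrix, so it has a solution of valuation at least $v(\check u)$. Subtracting the same combination of multiples of the $\check\phi$ lowers the degree of $\check u$ and does not lower its valuation. Repeat until zero is reached, and substitute $y=\eps x$.
\end{proof}

Call a direction \emph{independent} if its $n+m+1$ entries are algebraically independent over the field $k_0\subset\re$ generated by the coefficients of $f,g_j$ and, if it is a number, by $R$. Independent directions are dense, since $k_0$ is countable.

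\begin{lem}\label{lm:int}
For an independent direction, $\mathfrak a_J$ is radical, and each $\xi\in Z_J$ has the following properties.
\begin{itemize}
\item[(i)] $v(\hat g_j(\xi))\le1$ for all $j\notin J$.
\item[(ii)] There is an $\ell_\xi\in\Fb[x]$, equal to $1$ at $\xi$ and to $0$ on $Z_J\setminus\{\xi\}$, with
\[
\deg\ell_\xi\le\rho,\qquad v(\ell_\xi)\ge-7nd .
\]
The assignment $\xi\mapsto\ell_\xi$ commutes with $\mathrm{Aut}(\Fb/\F)$.
\end{itemize}
\end{lem}
\begin{proof}
The partial derivatives with respect to $a_i$ and $b_j$ on $k_0(a,b)$ extend to derivations $D_{a_i},D_{b_j}$ of $\cpx$. Let them act on Puiseux series coefficientwise. Each becomes a derivation $D$ of $\Fb$ which kills $k_0$ and $t$, and which satisfies
\begin{equation}\label{der}
v(Dw)\ge v(w)\qquad(w\in\Fb).
\end{equation}

Let $k=|J|$. For $j,l\in J$, applying $D_{b_j}$ to $\hat g_l(\xi)=0$ gives
\[
\nabla\hat g_l(\xi)^TD_{b_j}\xi=-\eps\,\delta_{jl}.
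\]
Hence these $k$ gradients are independent, and $\nabla\hat f(\xi)=\sum_{j\in J}\lambda_j\nabla\hat g_j(\xi)$ for a unique $\lambda$. Moreover $\eps\lambda_j=-\nabla\hat f(\xi)^TD_{b_j}\xi$. Lemma~\ref{lm:div}(ii) gives $v(\nabla\hat f(\xi))\ge2-d$, so $v(\lambda)\ge-d$ by \eqref{der}.

Thus $\zeta=(\xi,\lambda)$ has $v(\zeta)\ge-d$ and is a zero of the square system
\[
\Theta(x,\mu)=\Big(\nabla\hat f(x)-\sum_{j\in J}\mu_j\nabla\hat g_j(x),\ \ \hat g_J(x)\Big).
\]
The direction enters $\Theta$ only through the summand $\eps\,(a,b_J)$. Let $\Theta'$ be the Jacobian matrix in $(x,\mu)$, and let $Y$ be the matrix with columns $D_{a_i}\zeta$ $(i\in[n])$ and $D_{b_j}\zeta$ $(j\in J)$. Differentiating $\Theta(\zeta)=0$ gives $\Theta'(\zeta)Y=-\eps I_{n+k}$. The entries of $Y$ have valuation at least $-d$, by \eqref{der}. Therefore $\Theta'(\zeta)$ is invertible and
\begin{equation}\label{hess}
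v(\det\Theta'(\zeta))\le(n+k)(d+1)\le3nd .
\end{equation}

For $j\notin J$ we get $\Theta'(\zeta)D_{b_j}\zeta=0$, so $D_{b_j}\xi=0$. Then $D_{b_j}(\hat g_j(\xi))=\eps$, and \eqref{der} gives (i).

Next write
\begin{equation}\label{bez}
\Theta(x,\mu)=H(x)\begin{pmatrix}x-\xi\\ \mu-\lambda\end{pmatrix}.
\end{equation}
Here the last $k$ columns of $H$ are $(-\nabla\hat g_j(x),0)$, and for $i\le n$ column $i$ is
\[
\frac{\Theta(\xi_1,\ldots,\xi_{i-1},x_i,\ldots,x_n,\lambda)-\Theta(\xi_1,\ldots,\xi_i,x_{i+1},\ldots,x_n,\lambda)}{x_i-\xi_i}.
\]
The entries of $H$ are polynomials in $x$ alone, of degree at most $d-1$ and valuation at least $-2d$. Also $H(\xi)=\Theta'(\zeta)$. Put $\ell_\xi=\det H(x)/\det H(\xi)$. Its degree is at most $\rho$, and $v(\ell_\xi)\ge-4nd-3nd$ by \eqref{hess}. At any other point of $Z_J$, taken with its multipliers, \eqref{bez} exhibits a nonzero kernel vector of $H$. So $\ell_\xi$ vanishes there. The formula for $\ell_\xi$ commutes with $\mathrm{Aut}(\Fb/\F)$, and (ii) follows.

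Finally, let $B$ be the local ring of $\Fb[x]/\langle\Phi_J\rangle$ at $\xi$. In $B$, some $k$-minor of $\nabla\hat g_J$ is a unit, and all $(k+1)$-minors of $[\nabla\hat f\ \nabla\hat g_J]$ vanish. Cramer's rule gives $\mu\in B^k$ with $\Theta(x,\mu)=0$. As $H(x)$ is invertible over $B$, \eqref{bez} yields $x=\xi$ in $B$. So $B=\Fb$, and $\mathfrak a_J$ is radical.
\end{proof}

Every finite extension of $\F$ has the form $\re((\tau))$ or $\cpx((\tau))$ with $v(\tau)>0$. The field $\re((\tau))$ has four square classes, represented by $\pm1,\pm\tau$. It has two orderings, distinguished by the sign of $\tau$, and $t$ is infinitesimal in both.

\begin{lem}\label{lm:loc}
Let $E$ be a finite extension of $\F$, and let $\Pi\subset E\setminus\{0\}$ contain $1$. Suppose that $w\in E$ is positive in every ordering in which all of $\Pi$ is positive. Then $w=s^2p+s'^2p'$ for some $p,p'\in\Pi$ and $s,s'\in E$. If $v(w)\ge-d$ and $-d\le v\le1$ on $\Pi$, one can take $v(s),v(s')\ge-3d$.
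\end{lem}
\begin{proof}
If $p=-r^2p'$ for some $p,p'\in\Pi$ and $r\in E$, take $s=(w/p+1)/2$ and $s'=r(w/p-1)/2$. This covers $E=\cpx((\tau))$. Otherwise $E=\re((\tau))$ and, after changing the sign of $\tau$ if necessary, the set of classes met by $\Pi$ is $\{1\}$ or $\{1,\tau\}$. In either case the hypothesis puts $w$ in one of these classes, so $w=s^2p$ with $p\in\Pi$. The estimates follow from $v(w/p)\ge-(d+1)$ and $v(r)\ge-(d+1)/2$.
\end{proof}

The following representation theorem is valid for every radius and every even $K\ge2$.

\begin{theorem}\label{thm:rep}
Let $u=u_0+c_0t^2$, where $u_0\in\re[x]$ has degree at most $d$ and $c_0\in\re$. Suppose that $u>0$ on $S_t$ for small $t$, and let $N=(2n+1)d$. Then there are $c$ and $M$ such that
\[
u+ct^2\in Q^{(N,M)}+I_J^{(N,M)}\qquad\mbox{for all }J\in\cJ .
\]
For an independent direction one can take $M=30ndK$.
\end{theorem}
\begin{proof}
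Membership persists when $c$ or $M$ increases, so it suffices to treat one $J$. Put $e=2\rho+d$. Then $e$ is even, $e\le5nd$ and $e+d\le2N$.

\smallskip\noindent{\bf Step 1: an identity over $\F$.}
Let $E$ be a residue field of the finite algebra $A=\F[x]/\mathfrak a_J$, and let $\xi\in E^n$ be the image of $x$. Let $\Pi$ consist of the nonzero elements among $1,\hat g_0(\xi),\ldots,\hat g_m(\xi)$. In an ordering that makes $\Pi$ positive, $\xi$ satisfies the inequalities defining $S_t$, and $t$ is a nonzero infinitesimal. Tarski's transfer principle gives $u(\xi)>0$. So Lemma~\ref{lm:loc} applies to $w=u(\xi)$.

By the Chinese remainder theorem, the resulting values are taken by polynomials $s_p,s_p'\in\F[x]$, indexed by $p\in\{1,\hat g_0,\ldots,\hat g_m\}$, such that
\[
\nu=u-\sum_p(s_p^2+s_p'^2)\,p
\]
vanishes on $Z_J$. Thus $\nu$ is nilpotent in $A$. The binomial series of $t\sqrt{1+\nu/t^2}$ terminates in $A$, and gives an $s_*$ with $s_*^2\equiv t^2+\nu$. By Lemma~\ref{lm:div}, we may reduce $s_*,s_p,s'_p$ to degree at most $\rho$ and obtain an identity
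\begin{equation}\label{ident}
u+t^2=s_*^2+\sum_p(s_p^2+s_p'^2)\,p+\sum_{\phi\in\Phi_J}q_\phi\phi
\end{equation}
in $\F[x]$, all of whose terms have degree at most $e$. Choose an even $P\ge10ndK$ such that no power of $t$ below $t^{-P}$ occurs in $s_*,s_p,s'_p$, and none below $t^{-3P}$ occurs in the $q_\phi$.

For an independent direction we can arrange $P=10ndK$, as follows. By Lemmas~\ref{lm:div}(ii) and~\ref{lm:int}(i), the estimate of Lemma~\ref{lm:loc} applies. So the values of $s_p,s'_p$ on $Z_J$ have valuation at least $-3d$. Replace each such polynomial $s$ by $\sum_{\xi\in Z_J}s(\xi)\ell_\xi$. This sum is Galois invariant, hence lies in $\F[x]$. It has degree at most $\rho$ and valuation at least $-10nd$. As $\mathfrak a_J$ is radical, we have $\nu\in\mathfrak a_J$ and can take $s_*=t$. Lemma~\ref{lm:div}(iii) then gives $v(q_\phi)\ge-20nd-d-e\ge-30nd$.

\smallskip\noindent{\bf Step 2: truncation.}
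Put $M=3P$ and $Q=Q^{(N,M)}$. Delete from $s_*,s_p,s'_p,q_\phi$ all terms whose exponent of $t$ exceeds $2P$. The exponents of $t$ in the $p$ and $\phi$ lie between $-d$ and $nK$. Hence the right side of \eqref{ident} becomes an element of $Q+I_J^{(N,M)}$, with exponents of $t$ between $-5P$ and $5P$. Subtracting it from $u+t^2$ leaves a real linear combination $r$ of monomials
\begin{equation}\label{err}
t^kx^\alpha,\qquad|\alpha|\le e,\quad P-d<k\le5P .
\end{equation}

\smallskip\noindent{\bf Step 3: absorbing the remainder.}
It remains to show that $r+c't^2\in Q$ for some $c'$. Put $z_0=t$ and $z_i=tx_i$. We have
\[
t^d\hat g_0=(tR)^d+b_0t^{d+K}-\sum_{i=1}^nz_i^d,\qquad 1-t^{2l}=(1-t^2)\sum_{i=0}^{l-1}t^{2i},
\]
and the univariate polynomial $z^d-z^2+1$ is SOS. So there is a constant $C\ge1$ such that each $C-z_i^2$, $0\le i\le n$, is a sum of terms $s^2p$ as in the definition of $Q$, of degree at most $d$ in $x$ and with exponents of $t$ between $0$ and $d+K$.

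Call $w=t^kx^\alpha$ admissible if $|\alpha|\le e/2$ and $|\alpha|<k\le5P/2$. For such $w$ we have $w^2(C-z_i^2)\in Q$, since $e+d\le2N$ and $5P+d+K\le2M$. Every admissible monomial arises from $t$ by successive multiplications by the $z_i$, through admissible monomials. By induction, $C^{k-1}t^2-w^2\in Q$.

Since $P-d\ge e+2$, each monomial in \eqref{err} is a product $ww'$ of admissible ones. The identity $\pm2ww'=(w\pm w')^2-w^2-w'^2$ now gives $r+c't^2\in Q$ for large $c'$.
\end{proof}

When the radius grows, $S_t$ might contain far away points at which $f$ is well below $f_{min}$. The next lemma excludes this for large $K$. It is an effective {\L}ojasiewicz inequality of a known type (compare \cite{Sol,JPT}), which we prove in the form needed.

\begin{lem}\label{lm:loj}
Let $R=1/t$ and $K=(10d)^{n+1}$. If $u_0\in\re[x]$ has degree at most $d$ and is nonnegative on $S$, then $u_0+t^2>0$ on $S_t$ for small $t$.
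\end{lem}
\begin{proof}
Put $g_{m+1}=-u_0-t^2$ and $G_j^+=G_j+(n+1)^j$. With a new parameter $z$, define
\[
q_0=2-t^dG_0^+,\qquad q_j=g_j+zG_j^+\quad(1\le j\le m+1).
\]
For $0<|t|\le1$ the set $\{q_0\ge0\}$ is compact and nonempty. So there is a least $z=z(t)$ for which the system $q_0\ge0,\ldots,q_{m+1}\ge0$ is solvable. The hypothesis gives $z(t)>0$. If $t$ is small and some $x\in S_t$ has $u_0(x)+t^2\le0$, then $x$ solves the system with $z=Ct^K$, where $C=\max(1,b_1,\ldots,b_m)$. It therefore suffices to show that $z(t)\le Ct^K$ cannot hold along a sequence $t\to0$.

Homogenize the $q_j$ to forms $\tilde q_j$ of degree $d$ in $x_1,\ldots,x_{n+1}$. For $J\subseteq\{0,\ldots,m+1\}$ with $1\le|J|\le n+1$, put $j_0=\min J$ and consider the list $\tilde\Phi_J=\Phi(\tilde q_{j_0};\tilde q_{J\setminus\{j_0\}})$, formed in these $n+1$ variables. Let $T_J(t,z)$ be the matrix whose columns are the coefficient vectors of all monomial multiples of its members that have degree $3nd$. It has at most $(10d)^n$ rows, by \eqref{binom}. Its entries are polynomials in $(t,z)$ of degree at most $d+2$ in $t$.

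If first $t$ and then $z$ are taken large, the forms $-\tilde q_0/t^d$ and $\tilde q_j/z$ are close to the forms $\sum_{i=1}^{n+1}i^{\,j}x_i^d$. Having no nontrivial common zero is an open condition. So $\tilde\Phi_J$ has none for such $(t,z)$, by Lemma~\ref{lm:ref} in $n+1$ variables. Since $3nd>(n+1)(d-2)+nd$, Lemma~\ref{lm:EN}(i) shows that $T_J$ has full row rank there. Hence $T_J$ has a nonzero minor using all rows, which we write as
\[
z^l\big(\delta_J(t)+z\,\delta'_J(t,z)\big),\qquad \delta_J\ne0,\quad\deg\delta_J\le(d+2)(10d)^n<K .
\]

Now let $x$ solve the system with $z=z(t)$. The gradients of the $q_j$ active at $x$ are dependent. Otherwise all inequalities would be strict at a nearby point, and $z$ could be decreased. Choose a dependent set $J$ of at most $n+1$ active indices. By Euler's identity, the gradients of the $\tilde q_j$, $j\in J$, are dependent at $(x,1)$. So $\tilde\Phi_J$ vanishes at $(x,1)$, and $T_J(t,z(t))$ does not have full row rank. As $z(t)>0$, this gives
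\[
\delta_J(t)=-z(t)\,\delta'_J(t,z(t)).
\]
If $z(t)\le Ct^K$ along a sequence $t\to0$, then $\delta_J(t)=O(t^K)$ along a subsequence with fixed $J$. This is impossible for a nonzero polynomial of degree less than $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
All values are at most $f_{min}$, by Lemma~\ref{lm:low}. This settles the case $f_{min}=-\infty$. The cones grow with $N$ and $M$, so it suffices to find certificates for $N=(2n+1)d$ and $M=M^*$.

If $f_{min}$ is finite, apply Lemma~\ref{lm:loj} and Theorem~\ref{thm:rep} to $u_0=f-f_{min}$, with $c_0=1$. Then $\gamma=f_{min}$ is feasible in \eqref{sos} for large $c$, which proves (a) and (b). If $S=\emptyset$, apply them to $u_0=f$ and to $u_0=-1$. Nonnegative combinations of the two certificates show that every $\gamma\ge0$ is feasible for some $c$, so $f^{sos}=+\infty$.

For an independent direction, $M^*=30ndK$ works. With $N$ and $M$ fixed at these values, the directions for which (a) or (b) fails form a semialgebraic set, by quantifier elimination. This set misses the independent directions, so it has empty interior and lies in a proper algebraic subset.
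\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
As above, it suffices to treat independent directions. The sets $S_t$ with $|t|\le1$ are uniformly bounded, and their limit points as $t\to0$ lie in $S\cap\{G_0\le R^d\}$. Hence, for each real $\gamma<f_R$, we have $f-\gamma>0$ on $S_t$ for small $t$. Theorem~\ref{thm:rep} makes $\gamma$ feasible in \eqref{sos} for large $c$, with $M=60nd$. Together with Lemma~\ref{lm:low}, this proves (a).

Under the hypothesis of (b), near each point of $S$ the constraints of \eqref{pop} active at that point are part of a smooth coordinate system. So locally the distance to $S$ is at most a constant times the largest constraint violation. On $S_t$ the violations are $O(t^2)$. By compactness, $\mathrm{dist}(x,S)=O(t^2)$ uniformly for $x\in S_t$. Thus $f-f_{min}+c_0t^2>0$ on $S_t$ for some $c_0$ and small $t$. Theorem~\ref{thm:rep} and Lemma~\ref{lm:low} now give (b), since $f_R=f_{min}$.
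\end{proof}

\section{A variation: generic data without deformation}\label{sec:var}

For generic data the original relaxation of \cite{Nie} is already exact at a linear order. We keep the equations in \eqref{pop}, and assume that $m_1\le n$ and that all degrees lie between $1$ and $d$, where $d\ge2$ need not be even. For $J\subseteq[m_2]$ and $U\subseteq[n]$ with $|U|=1+m_1+|J|$, put
\begin{equation}\label{psi}
\psi_U^J={\det}_U[\nabla f\ \ \nabla h\ \ \nabla g_J]\cdot\prod_{j\notin J}g_j,\qquad
\varphi_l^J=\sum_{\mathrm{sum}(U)=l}\psi_U^J .
\end{equation}
Here $\det_U$ is the minor with row set $U$, and $\mathrm{sum}(U)$ is the sum of the elements of $U$. The lists $(h,\varphi)$ and $(h,\psi)$ have the same complex zero set $W$ \cite[Lemma~5.9]{BV}. Nie's relaxation of order $N$ is Lasserre's relaxation for \eqref{pop} with the equations $\varphi_l^J=0$ and all cross products of the $g_j$ added. Let $f_N^{(1)}$ and $f_N^{(2)}$ be its moment and SOS values, and let $f^*=\inf_{S\cap W}f$. Then $f_N^{(2)}\le f_N^{(1)}\le f^*$. If $f_{min}$ is attained, the Fritz John condition gives $f^*=f_{min}$.

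\begin{theorem}\label{thm:gen}
Suppose that every subfamily of the leading forms of $f,h_i,g_j$ has linearly independent gradients at each of its common zeros in $\cpx^n\setminus\{0\}$. Then
\[
f_N^{(1)}=f_N^{(2)}=f^*\qquad\mbox{for all }N\ge(n+m_1+m_2+1)d .
\]
This remains true if the cross products of the $g_j$ are omitted.
\end{theorem}

The hypothesis holds for generic data, by Bertini's theorem. It involves only the leading forms, so neither nonsingularity of $S$ nor an archimedean condition is required.

\begin{proof}
We first check the hypothesis of Lemma~\ref{lm:EN}. In this paragraph, replace all data by their leading forms, and suppose that $x\ne0$ is a zero of $(h,\psi)$. Let $J=\{j:g_j(x)=0\}$. The gradients of $h,g_J$ at $x$ are independent, and they annihilate $x$ by Euler's identity. So $m_1+|J|<n$. The equations $\psi_U^J(x)=0$ put $\nabla f(x)$ in their span. Euler's identity then gives $f(x)=0$, contradicting the hypothesis for $(f,h,g_J)$.

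Put $N_1=n(d-2)+(m_1+m_2+1)d$, so that $N_1<N$. Let $\cC$ be the cone generated by all squares, squares times a single $g_j$, and multiples of the $h_i$ and $\varphi_l^J$, of degree at most $2N_1$. Define $\cC'$ in the same way with the $\psi_U^J$ in place of the $\varphi_l^J$, counting each $\psi_U^J$ with its nominal degree $d_J\le N_1$ (see the appendix). It suffices to show that $f-\gamma\in\cC$ for every $\gamma<f^*$.

We claim that every $u$ of degree at most $2N_1$ that is positive on $S\cap W$ lies in $\cC'$. By Lemma~\ref{lm:EN}, $A=\re[x]/\langle h,\psi\rangle$ is finite dimensional. Choose $\eta>0$ with $u>\eta$ on $S\cap W$. In each residue field of $A$, which is $\re$ or $\cpx$, the image of $u-\eta$ is a square or a square times some $g_j$. Also, $\eta$ plus a nilpotent is a square in $A$. As in Step~1 above, $u\equiv s_*^2+s_0^2+\sum_js_j^2g_j$. By Lemma~\ref{lm:EN}(i) we may assume that $s_*,s_0,s_j$ have degree at most $N_1-d$. Lemma~\ref{lm:EN}(ii) then gives the claim.

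To pass from $\cC'$ to $\cC$, put $\theta=\sum_{|\alpha|\le N_1}x^{2\alpha}$ and consider the convex cone
\[
\bar\cC=\{u:\ u+\eta\theta\in\cC\mbox{ for all }\eta>0\}.
\]
For $p,q$ of degree at most $N_1$,
\begin{equation}\label{null}
-p^2\in\bar\cC\quad\Longrightarrow\quad\pm pq\in\bar\cC .
\end{equation}
Indeed, $\pm2pq+\eta q^2=\big((p\pm\eta q)^2-p^2\big)/\eta$, and $C\theta-q^2$ is SOS for large $C$.

Fix $J$ and a monomial $w$ of degree at most $N_1-d_J$. We show by induction on $l=\mathrm{sum}(U)$ that $-(w\psi_U^J)^2\in\bar\cC$. Distinct sets $U,U'$ with the same sum $l$ are incomparable in the componentwise order. By the straightening law for maximal minors \cite[Chapter~4]{BV}, $\det_U\det_{U'}$ is then a linear combination of products $\det_{U_1}\det_{U_2}$ with $\mathrm{sum}(U_1)<l$. The induction hypothesis and \eqref{null} give $w^2\psi_U^J\psi_{U'}^J\in\bar\cC$. Therefore
\[
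-\sum_{U}(w\psi_U^J)^2=-(w\varphi_l^J)^2+\sum_{U\ne U'}w^2\psi_U^J\psi_{U'}^J\ \in\ \bar\cC,
\]
where $U,U'$ run over the sets with sum $l$. Adding all but one of the squares completes the induction.

Every monomial multiple of $\psi_U^J$ of nominal degree at most $2N_1$ has the form $(w\psi_U^J)q$, with $w$ as above and $\deg q\le N_1$. So \eqref{null} yields $\cC'\subseteq\bar\cC$. By the claim, $C-\theta\in\cC'$ for large $C$, and hence $C-\theta/2\in\cC$. For $\gamma<f^*$ and $\eta>0$ we conclude that
\[
f-\gamma+2C\eta=(f-\gamma+\eta\theta)+2\eta\,(C-\theta/2)\in\cC .
\]
Since $\gamma<f^*$ and $\eta>0$ are arbitrary, the theorem follows.
\end{proof}

\section{Examples}\label{sec:ex}

The first example shows that genericity cannot be dropped from Theorem~\ref{thm:gen}. It is a system of Masser--Philippon type; such systems were used for SOS degree lower bounds by Grigoriev and Vorobjov \cite{GV}.

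\begin{exm}\label{ex:exp}
Let $n\ge4$, let $d\ge4$ be even, and put $\omega=(d-1)^{n-2}$. Minimize $f=-x_n$ subject to the vanishing of
\[
h_i=x_{i+1}-x_i^{d-1}\ \ (i\le n-2),\qquad h_{n-1}=x_1x_n-1,\qquad h_n=x_{n-1}(x_1-1).
\]
The first $n-1$ equations define the curve $x(s)=(s,s^{d-1},\ldots,s^\omega,1/s)$, $s\ne0$, and have independent gradients along it. On this curve $h_n=s^\omega(s-1)$. So the only complex solution is the nonsingular point $(1,\ldots,1)$. The hypotheses of \cite[Theorem~2.3]{Nie} hold, and $f_{min}=-1$.

Since $m_1=n$, there are no polynomials $\varphi_l^J$. Suppose that $f-\gamma=\sigma+\sum_iq_ih_i$ with $\sigma$ SOS and $\deg q_n\le\omega$. Evaluating at $x(s)$ as $s\downarrow0$ shows that $-1/s$ is bounded below, which is false. Thus $f_N^{(2)}=-\infty$ for $N\le\omega/2$, and
\[
N^*>\tfrac12(d-1)^{n-2}.
\]
At order $N^*$ the moment matrix has more than $(\omega/2n)^n$ rows, which is $d^{\Omega(n^2)}$.

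The same problem shows that $K$ must be exponential in Theorem~\ref{thm:all}. Let $R=1/t$ and $K\le\omega$, and put $s=2|t|^{K/\omega}$. For small $t$ we have $G_0(x(s))\le t^{-d}$ and $|h_n(x(s))|\le2^\omega\eps\le\eps G_j(x(s))$ for all $j$. Hence $x(s)\in S_t$. Moreover $\hat f(x(s))=-1/s+O(s^{\omega-d})\to-\infty$. By Lemma~\ref{lm:low}, $f^{sos}=-\infty$ for all $N$ and $M$.
\qed
\end{exm}

The second example shows that the total degree in Theorem~\ref{thm:ball} has the right order of magnitude.

\begin{exm}\label{ex:lin}
Let $n\ge2$, let $d\ge4$ be even, and put $\kappa=n(d-2)/2$. Take $h_i=\prod_{l=1}^{d-1}(x_i-l)$, so that $S=\{1,\ldots,d-1\}^n$, and
\[
f=\Big(\sum_ix_i-n-\kappa\Big)\Big(\sum_ix_i-n-\kappa-1\Big).
\]
Then $f_{min}=0$. Write $g_i=h_i$ and $g_{n+i}=-h_i$, and take $K=2$ and $R^d>n(d-1)^d$. We claim that, for every direction,
\[
N+M/2+d\le\kappa\quad\Longrightarrow\quad f^{sos}<0 .
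\]

Let $J=[n]$. By the implicit function theorem, each $y\in S$ extends to a real analytic solution $\xi_y(t)$ of $\hat g_J=0$. Give $t^kx^\alpha$ the weight $|\alpha|-k/2$. Along these solutions, $x_i^{d-1}$ may be replaced by $(x_i^{d-1}-h_i)-t^2(G_i+b_i)$. This does not increase weights, and each new term has a lower degree in $x$ or a higher exponent of $t$. So a Laurent polynomial $s$ of weight at most $N+M/2$ agrees along all $\xi_y$, up to $O(t)$, with one that obeys the same weight bound and has only terms with $k\le0$ and all $\alpha_i\le d-2$. The monomials $x^\alpha$ with all $\alpha_i\le d-2$ are independent on $S$. Hence, if $s$ is bounded along every $\xi_y$ as $t\to0$, no terms with $k<0$ remain, and the limit of $s$ is a polynomial function on $S$ of degree at most $N+M/2$.

Now evaluate a certificate $f+ct^2-\gamma\in Q^{(N,M)}+I_J^{(N,M)}$ along the $\xi_y$. Its terms $s^2p$ are nonnegative, hence bounded, and each $s$ has weight at most $N+M/2$. The generators $\hat g_i$, $i\in[n]$, vanish. The functions $1$, $1-t^2$, $\hat g_0$ and $t^{-2}\hat g_{n+i}$ tend to $1$, $1$, $R^d-G_0$ and $G_i+G_{n+i}+b_i+b_{n+i}$. These limits are positive on $S$. Each is a sum of nonnegative functions of single coordinates, hence a sum of squares of polynomials of degree at most $d-2$ on $S$. Apply the previous paragraph to $s$, or to $ts$ when $p=\hat g_{n+i}$. It follows that $f-\gamma$ is, on $S$, a sum of squares of polynomials of degree at most $\kappa$.

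Substitute for each $x_i-1$ a sum of $d-2$ binary variables. Then $F-\gamma$ is such a sum on $\{0,1\}^{2\kappa}$, where $F=(\sum_lw_l-\kappa)(\sum_lw_l-\kappa-1)$. Blekherman, Gouveia and Pfeiffer proved that $F$ is not a sum of squares of polynomials of degree at most $\kappa$ on this cube, and that the cone of these sums is closed \cite[Corollary~3.5 and Lemma~2.1]{BGP}. So $\gamma$ is bounded above by a negative constant independent of $c$, as claimed.
\qed
\end{exm}

\section{Some conclusions and discussions}\label{sec:dis}

Once the deformation parameter is a variable of the relaxation, exactness requires neither nonsingularity nor a minimizer. The order in $x$ is $(2n+1)d$, whatever the coefficients and the number of constraints. The certificate in Theorem~\ref{thm:all}(b) exists for $\gamma=f_{min}$ itself, which can fail for the undeformed relaxation \cite[Example~5.1]{Nie}.

The results have three limitations. First, the explicit bounds on $M$ are proved only for generic directions. For an arbitrary direction, Theorem~\ref{thm:all} gives a finite $M^*$ without an estimate.

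Second, without a known radius our order in $t$ is exponential in $n$, and Example~\ref{ex:exp} shows that the exponent $K$ has to be. Since $t$ is a single variable, the block size remains $O(d)^{2n+2}$.

Third, we give no bound on the penalty $c$. None is needed on the SOS side, where $c$ is a variable. The Lagrangian dual of that SDP, however, forces $L_J(t^2)=0$ for all $J$ and is infeasible, which is why the moment statements are made for large fixed $c$. The SDPs can thus be badly conditioned, and we make no claim about the bit complexity of solving them. Bounding $c$ for rational data is a natural next question.

\appendix
\section{Degree bounds for Jacobian ideals}

Let $f,h_1,\ldots,h_k,g_1,\ldots,g_l$ be polynomials in $n\ge k$ variables over a field of characteristic zero, with degrees between $1$ and $d$, where $d\ge2$. Let $\Psi$ be the list of the $h_i$ and the $\psi_U^J$ from \eqref{psi}. For $l=0$ this is $\Phi(f;h)$. The \emph{nominal degree} of $\psi_U^J$ is the sum of the degrees of all the data minus $|U|$, and that of $h_i$ is its degree. Let $\Psi^{hom}$ be the list built in the same way from the leading forms. Its members are the parts of nominal degree of the members of $\Psi$. The following is a standard consequence of the Eagon--Northcott complex; compare \cite{Spa}.

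\begin{lem}\label{lm:EN}
Suppose that $\Psi^{hom}$ has no nontrivial common zero over the algebraic closure, and put $\rho_0=n(d-2)+(k+l)d$.
\begin{itemize}
\item[(i)] The ideal $\langle\Psi^{hom}\rangle$ contains all forms of degree greater than $\rho_0$. Consequently every polynomial is congruent modulo $\langle\Psi\rangle$ to one of degree at most $\rho_0$.
\item[(ii)] Every $u\in\langle\Psi\rangle$ can be written as $\sum_{\psi\in\Psi}q_\psi\psi$, where $\deg q_\psi$ plus the nominal degree of $\psi$ is at most $\deg u$.
\end{itemize}
\end{lem}
\begin{proof}
Homogenize the data with a variable $x_0$, and let $B$ be the polynomial ring in $x_0,\ldots,x_n$. Up to sign, the homogenized $\psi_U^J$ are the minors of size $1+k+l$ of the $(n+l)\times(1+k+l)$ matrix
\[
\begin{bmatrix}\nabla\tilde f&\nabla\tilde h&\nabla\tilde g\\ 0&0&\mathrm{diag}(\tilde g)\end{bmatrix},
\]
with gradients taken in $x_1,\ldots,x_n$. Let $\mathfrak b$ be the ideal they generate; it is zero if $k=n$. If $\mathfrak b=B$, some $\psi_U^J$ of nominal degree zero is a nonzero constant, and both claims are trivial. Otherwise $\mathfrak b+\langle\tilde h,x_0\rangle$ has height $n+1$ by hypothesis. So $\mathfrak b$ has height at least $n-k$, which is the largest possible value for these minors.

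For $k<n$, the Eagon--Northcott complex is therefore a graded free resolution of $B/\mathfrak b$ of length $n-k$ \cite[Section~A2.6]{Eis}. To read off its degrees, give the first $n$ rows weight $d-1$ and the other rows weight $d$. Give the column of a polynomial $p$ the weight $d-\deg p\ge0$. Each entry has degree equal to its row weight minus its column weight. The generators of the last free module have degrees equal to the sum of all row weights minus a sum of column weights, hence at most $n(d-1)+ld$. For $k=n$ the trivial resolution of $B$ obeys the same bound.

Thus $B/\mathfrak b$ is Cohen--Macaulay of dimension $k+1$, and the system of parameters $\tilde h_1,\ldots,\tilde h_k,x_0$ is a regular sequence on it. Tensoring with the Koszul complex of this sequence resolves the Artinian ring $B/(\mathfrak b+\langle\tilde h,x_0\rangle)$. The resolution has length $n+1$, and its last module is generated in degrees at most $n(d-1)+ld+kd+1$. The socle of this ring therefore lies in degrees at most this number minus $n+1$, which is $\rho_0$. This proves (i).

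If $u\in\langle\Psi\rangle$, some power of $x_0$ times the homogenization $\tilde u$ lies in $\mathfrak b+\langle\tilde h\rangle$. Since $x_0$ is a nonzerodivisor modulo this ideal, $\tilde u$ itself lies in it. Setting $x_0=1$ in a homogeneous representation proves (ii).
\end{proof}

\end{document}
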